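# What We Cannot Label, We Can Still Teach

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a data generator know the right answers in order to teach them? Yehuda, Gabel and Schuster showed that, unless NP = coNP, a polynomial-time generator of correctly labeled instances of an NP-hard problem misses part of the problem space. We ask whether this obstacle survives random label noise, and prove that it does not. For quadratic equations over $\mathbb F_2$ and any constant $0<\eta<1/2$, we give a polynomial-time generator that outputs *every* instance with at least a constant times its uniform probability, and mislabels *every* instance with probability $\eta\pm O(2^{-n})$. It plants a random number of solutions and derives the label from the parity of that number. A signed version estimates the loss of any model on exactly labeled uniform instances, even when the labels are optimal solutions. With larger but vanishing error terms, the method extends to subset sum, decoding, logarithmic-width SAT and Conjunctive Query Containment at their phase transitions. All constructions are unconditional.

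## 1. Introduction

Supervised training of a neural solver requires many solved instances (Selsam et al., 2019). For NP-hard problems exact solvers are expensive, so one would like to generate instances together with their labels.

Yehuda et al. (2020), building on Sanchis (1990), found a basic obstacle. The coin tosses of such a generator certify the label it outputs. If it runs in polynomial time and can reach every negative instance of an NP-complete problem, then NP = coNP. They took this as evidence that methods needing a dense sample of the problem space cannot be trained or evaluated on such problems. Later work describes a choice between efficient generators and complete ones (Geisler et al., 2022).

The argument requires correct labels, but most learners do not. If each label is flipped independently with a known probability $\eta<1/2$ (Angluin & Laird, 1988), the noise can be subtracted from any average, including a loss or a gradient (Kearns, 1998). This suggests a question.

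> *Can an efficient generator sample an NP-complete problem densely, with labels that are wrong at the same rate on every instance?*

Flipping a label at a fixed rate seems to require knowing the label, so one might expect a negative answer.

Both requirements matter, since each is easy to meet alone. For density alone, label planted instances 1 and uniform instances 0. The error rate then depends on the number of solutions, which the learner does not know. For a nearly fixed error rate alone, guess an instance and a candidate solution, and output label 1 if the candidate works. With exponentially smaller probability, output a uniform instance with label 0. In the remaining cases output a fixed positive instance with label 1, and finally flip the label with probability $\eta$. This is the proof that $\mathrm{NP}\subseteq\mathrm{BPP_{path}}$ (Han et al., 1997), and it almost never produces a negative instance.

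**Our Contributions.** We answer the question positively, using a method we call *parity planting*.

1. For quadratic equations over $\mathbb F_2$, an efficient generator outputs every instance with at least $\eta/9$ times its uniform probability, and mislabels it with probability $\eta(1\pm4\cdot2^{-n})$.
2. Signed samples remove both the noise and the remaining sampling bias. They estimate any bounded statistic of a uniform instance and its *optimal solution*, without a solver.
3. Both results extend, with larger error terms, to a class of linear problems, to CNF satisfiability, and to Conjunctive Query Containment (CQC), the problem studied by Yehuda et al.
4. The imperfections in the first result are necessary, barring unexpected inclusions of complexity classes. The noise rate cannot be exactly $\eta$, and the instance probabilities cannot also be bounded above by a polynomial multiple of uniform.

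We begin with quadratic equations, where the construction is simplest.

## 2. Case Study: Teaching an NP-complete Problem

In this section we build the two generators that the method needs and compute their output distributions. Section 3 turns these computations into theorems.

### 2.1 Problem Definition

An instance $x$ of MQ consists of $n$ multilinear polynomials of degree at most 2 in $n$ variables over $\mathbb F_2$. Let $\mathrm{Sol}(x)$ be the set of their common zeros. The instance is *positive* if this set is nonempty. MQ is NP-complete (Fraenkel & Yesha, 1979); padding makes the numbers of equations and variables equal.

Let $U$ be the uniform distribution on instances. Under $U$, the number of solutions $Z(x)$ is asymptotically Poisson with mean 1 (Fusco & Bach, 2009), so both classes have constant probability.

For a set $T$ of points, let $\pi(T)=\Pr_{x\sim U}[T\subseteq \mathrm{Sol}(x)]$. To *plant* $T$ is to sample from $U$ conditioned on $T\subseteq\mathrm{Sol}(x)$. Each such $x$ then has probability $U(x)/\pi(T)$. The condition is linear in the coefficients, so planting takes polynomial time.

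### 2.2 Why One Planted Solution Is Not Enough

Planting one uniform point produces $x$ with probability $Z(x)U(x)$. Suppose we output a uniform instance labeled 0 with probability $c$, and a planted instance labeled 1 otherwise. A positive instance is then mislabeled with probability $c/(c+(1-c)Z)$.

Making $c$ small does not help, since about $1-1/e$ of the instances labeled 0 remain positive. Reweighting the two sources does not help either. It gives densities $a+bZ$ relative to $U$, and none of these is close to the indicator of $Z=0$ at all of $Z=0,1,2$.

### 2.3 Data Generation

A nonempty set has as many even subsets as odd ones, whereas the empty set has only an even subset. Suppose we could sample uniformly from the pairs $(x,T)$ with $T\subseteq\mathrm{Sol}(x)$. The parity of $|T|$ would be 0 on negative instances and a fair coin on all positive instances. Changing each 0 to 1 with probability $1/3$ would then make every label wrong with probability exactly $1/3$.

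We can sample such pairs when $T$ is well behaved, and we will treat the exceptions separately.

**The main generator.** Let $\mathcal K$ be the family of affinely independent subsets of $\mathbb F_2^n$, including $\emptyset$. For $T\in\mathcal K$ and $\tau\in T$, some affine function $\ell_\tau$ equals 1 at $\tau$ and 0 on the rest of $T$. A uniform polynomial therefore takes independent uniform values on $T$, and $\pi(T)=2^{-n|T|}$.

Generator $A$ chooses $j\in\{0,\dots,n+1\}$ with probability $1/(3\cdot j!)$, and fails with the remaining probability. It draws $j$ independent uniform points, and fails unless they are distinct and form a set $T\in\mathcal K$. It then plants $T$ and outputs $(x,T)$.

Each $T\in\mathcal K$ is chosen with probability $2^{-n|T|}/3=\pi(T)/3$. Hence

$$\Pr[A=(x,T)]=U(x)/3\qquad\text{for all }T\in\mathcal K\text{ with }T\subseteq\mathrm{Sol}(x).\tag{1}$$

**The exceptions.** Fix a positive $x$, and let $\sigma$ be its least solution in some fixed order. Adding or removing $\sigma$ matches even sets with odd sets. The matching fails only for *stuck* sets: those $T\in\mathcal K$ with $T\subseteq\mathrm{Sol}(x)$ and $T\cup\{\sigma\}\notin\mathcal K$. Let $s(x)$ be their number.

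If $T$ is stuck, then $\sigma$ lies in the affine hull of $T$ but not in $T$. It is thus the sum of an odd number, at least three, of points of $T$. Let $\tau,\tau'$ be two of them. The quadratic function $\ell_\tau\ell_{\tau'}$ vanishes on $T$ and equals 1 at $\sigma$. So the values of a uniform polynomial on $T\cup\{\sigma\}$ are still independent, and

$$\pi(T\cup\{\sigma\})=2^{-n(|T|+1)}.$$

**Covering the exceptions.** Stuck sets are rare, but we want a guarantee for every instance. We therefore oversample the instances that have them. These extra copies will get a fair coin in place of a parity, which dilutes the imbalance.

Generator $B$ chooses $j\in\{3,\dots,n+1\}$ with probability $2^{j-1}/(3\cdot j!)$. These probabilities sum to less than 1, and otherwise it fails. It draws $T$ of size $j$ as above, draws $\sigma$ uniformly from the $2^{j-1}$ points of the affine hull of $T$, and plants $T\cup\{\sigma\}$.

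Every output of $B$ is positive. Each pair $(T,\sigma)$ is chosen with probability $2^{-nj}/3$. Summing over the stuck sets of $x$ gives

$$\Pr[B=x]\ \ge\ 2^n\,s(x)\,U(x)/3.\tag{2}$$

### 2.4 Discussion

Why does the NP versus coNP argument not apply? A negative instance arises only when $A$ plants the empty set. In that case $A$ has simply drawn a uniform instance, and its coins certify nothing. The information about negative instances lies in the frequencies: on positive instances, and only there, the odd plantings balance the even ones.

## 3. Dense Sampling with Noisy Labels

In this section we show that properties (1) and (2) suffice, and that several other problems have them.

A *problem* specifies, for each $n$, a set of instances, a set $W$ of candidate solutions, and a subset $\mathrm{Sol}(x)\subseteq W$ for each instance $x$. Instances and candidates have length polynomial in $n$. We write $L(x)=1$ if $\mathrm{Sol}(x)\neq\emptyset$, and $L(x)=0$ otherwise. We assume that the uniform distribution $U$ on instances can be sampled efficiently, and that one instance of known label can be written down efficiently. Planting and $\pi$ are defined as before.

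Fix any efficiently computable total order on $W$, for example by cost with lexicographic tie-breaking. Let $\mathrm{opt}(x)$ be the least solution of $x$, or $\bot$ if there is none.

Our statements concern all sufficiently large $n$. Algorithms may make random choices with rational probabilities. Fair coins simulate these choices while changing each output probability by a factor $1\pm2^{-n^2}$, and the constants in Theorems 2 and 3 leave room for this.

### 3.1 Dense Noisy Samplers Exist

**Definition 3.1 (Dense Noisy Sampler).** Let $S$ be a randomized algorithm that, on input $1^n$, outputs an instance $x$ and a label $y$. It has *density* $c$ if it outputs every instance $x$ with probability at least $c\,U(x)$. It has *noise* $\eta(1\pm\varepsilon)$ if, for every $x$,
$$(1-\varepsilon)\eta\ \le\ \Pr[y\ne L(x)\mid x]\ \le\ (1+\varepsilon)\eta .$$

Any positive density implies completeness in the sense of Yehuda et al. Constant density gives much more: a classifier with true error $\alpha$ on the sampled instances has error at most $\alpha/c$ under $U$.

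**Definition 3.2 (Parity Planter).** Let $\mathcal K$ be a family of subsets of $W$ that contains $\emptyset$ and all singletons, and is closed under removing the least element of a set. A set $T\in\mathcal K$ is *stuck* for a positive instance $x$ if $T\subseteq\mathrm{Sol}(x)$ and $T\cup\{\mathrm{opt}(x)\}\notin\mathcal K$. Let $s(x)$ count these sets, with $s(x)=0$ for negative $x$.

A *parity planter* with constant *cost* $C\ge1$ and *defect* $\delta\in[2^{-n},1/3]$ is a pair of polynomial-time algorithms, both allowed to fail, such that:

- $A$ outputs each pair $(x,T)$ with $T\in\mathcal K$ and $T\subseteq\mathrm{Sol}(x)$ with probability exactly $U(x)/C$, and outputs no other pair.
- $B$ outputs only positive instances, each $x$ with probability at least $s(x)U(x)/(C\delta)$.

The output probabilities of $B$ sum to at most 1, so

$$\mathbb E_{x\sim U}[s(x)]\le C\delta.\tag{3}$$

Let $N_0(x)$ and $N_1(x)$ count the sets of even and odd size in $\mathcal K$ that are contained in $\mathrm{Sol}(x)$.

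**Lemma 1.** *If $x$ is negative, then $N_0(x)=1$ and $N_1(x)=0$. If $x$ is positive and $\sigma=\mathrm{opt}(x)$, then the sets of $\mathcal K$ inside $\mathrm{Sol}(x)$ that are not stuck split into pairs $\{T,T\cup\{\sigma\}\}$ with $\sigma\notin T$. In particular, $|N_0(x)-N_1(x)|\le s(x)$.*

*Proof.* For negative $x$ the only set is $\emptyset$. For positive $x$, consider a set $T$ that is not stuck. If $\sigma\notin T$, then $T\cup\{\sigma\}\in\mathcal K$ by definition. If $\sigma\in T$, then $\sigma$ is the least element of $T$, so $T\setminus\{\sigma\}\in\mathcal K$. In both cases the new set lies in $\mathrm{Sol}(x)$ and is not stuck. ∎

We now use the planter to produce any desired noise rate.

**Theorem 2.** *Suppose a problem has a parity planter with cost $C$ and defect $\delta$. For every rational $0<\eta<1/2$, it has a polynomial-time sampler with density $\eta/(3C)$ and noise $\eta(1\pm4\delta)$.*

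*Proof.* One *trial* proceeds as follows.

1. With probability $1/2$, run $A$ and set $z=|T|\bmod 2$. Otherwise run $B$ and let $z$ be a fair coin.
2. If $z=0$, keep the instance with probability $\eta$. Label it 0 with probability $1-\eta$, and 1 otherwise.
3. If $z=1$, keep the instance with probability $1-2\eta$, and label it 1.

Let $b(x)=C\Pr[B=x]/U(x)$ and $g_z=N_z(x)+b(x)/2$. Step 1 produces $(x,z)$ with probability $g_zU(x)/(2C)$. The empty set gives $g_0\ge1$, so the trial outputs $x$ with probability

$$\big(\eta g_0+(1-2\eta)g_1\big)\frac{U(x)}{2C}\ \ge\ \frac{\eta\,U(x)}{2C}.$$

If $x$ is negative, then $g_1=0$, and the label is wrong with probability exactly $\eta$.

If $x$ is positive, let $\varepsilon=(g_0-g_1)/(g_0+g_1)$. By Lemma 1,
$$|g_0-g_1|\le s(x)\le\delta\, b(x)\le\delta(g_0+g_1),$$
so $|\varepsilon|\le\delta$. The label is wrong with probability

$$\frac{\eta(1-\eta)g_0}{\eta g_0+(1-2\eta)g_1}=\eta\cdot\frac{1+\varepsilon}{1+\kappa\varepsilon},\qquad\text{where }\kappa=\frac{3\eta-1}{1-\eta}\in(-1,1).$$

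Since $\delta\le1/3$, this lies within $\eta(1\pm3\delta)$.

The sampler runs up to $\lceil 2Cn/\eta\rceil$ trials and returns the first output. Repetition multiplies all output probabilities by a common factor of at least 1. With probability at most $e^{-n}$ no trial gives an output. The sampler then returns the instance of known label, flipping that label with probability $\eta$. Both bounds are preserved. ∎

### 3.2 Signed Samples Remove the Bias

The sampler of Theorem 2 favors instances with many solutions. If we use the parity as a sign instead of a label, we recover the uniform distribution itself. We also get access to optimal solutions, although the planter does not know which of its solutions, if any, is optimal.

Let $f(x,a)\in[-1,1]$ be any function of an instance $x$ and an answer $a\in W\cup\{\bot\}$. Draw $x'\sim U$, run $A$ to obtain $(x,T)$, and set

$$Y=f(x',\bot)+C(-1)^{|T|+1}\big(f(x,\max T)-f(x,\bot)\big).$$

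The second term is omitted if $A$ fails or $T=\emptyset$. The sample $(x',x,T)$ does not depend on $f$.

**Theorem 3.** *For every such $f$, we have $|Y|\le2C+1$ and*
$$\big|\,\mathbb E[Y]-\mathbb E_{x\sim U}[f(x,\mathrm{opt}(x))]\,\big|\le3C\delta .$$

*Proof.* The first bound is immediate. By the definition of $A$, we have $\mathbb E[Y]=\mathbb E_{x\sim U}[f(x,\bot)+D(x)]$, where

$$D(x)=\sum_{\substack{T\in\mathcal K\\ \emptyset\ne T\subseteq\mathrm{Sol}(x)}}(-1)^{|T|+1}\big(f(x,\max T)-f(x,\bot)\big).$$

For negative $x$ the sum is empty. For positive $x$, use the pairs of Lemma 1. If $T\neq\emptyset$, then $T$ and $T\cup\{\sigma\}$ have the same maximum and opposite signs, so their terms cancel. The pair $\{\emptyset,\{\sigma\}\}$ contributes $f(x,\sigma)-f(x,\bot)$. Each stuck set contributes at most 2 in absolute value.

Thus $f(x,\bot)+D(x)$ is within $2s(x)$ of $f(x,\mathrm{opt}(x))$ for every $x$. Now apply (3). ∎

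A *statistical query* algorithm accesses data only through estimates of such expectations, each accurate to within a tolerance $\theta$ (Kearns, 1998). Gradient descent with bounded, approximately computed population gradients is one example. Hoeffding's inequality gives the following.

**Corollary 4.** *If $\theta\ge6C\delta$, then $O(\theta^{-2}\log(1/\beta))$ signed samples answer any statistical query about $(x,\mathrm{opt}(x))$, $x\sim U$, with tolerance $\theta$ and failure probability $\beta$. In particular, they estimate the true error $\Pr_{x\sim U}[h(x)\ne L(x)]$ of any fixed classifier $h$.*

There is no restriction on the complexity of $h$. A model therefore cannot inflate its score on a fresh signed test set by exploiting features of the generator.

### 3.3 Four Families of Problems with Parity Planters

Besides MQ, we consider the following problems.

**Linear problems.** Let $r$ be a given prime, and let $W\subseteq\{0,1\}^N\setminus\{0\}$ be a set that can be recognized, counted and uniformly sampled efficiently. An instance is a matrix $H\in\mathbb F_r^{m\times N}$, and $\mathrm{Sol}(H)=\{w\in W:Hw=0\}$. We require $|W|\le r^m$, so the expected number of solutions is at most 1.

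Subset sum modulo $r$ is the case $m=1$ and $W=\{0,1\}^n\times\{1\}$. Syndrome decoding is the case $r=2$, with $\{0,1\}^n$ replaced by a Hamming ball.

**CQC.** Let $N$ be the least power of two with $N\ge n^4$, and let $m=n\log_2N$. An instance is a pair $(p,q)$ of Boolean conjunctive queries over ternary relations $R_1,\dots,R_m$. The query $q$ has one atom for each $R_i$, with arguments among $n$ variables. The query $p$ is any set of atoms over $N$ variables.

Candidates are maps from the $n$ variables to the $N$ variables. A solution sends every atom of $q$ to an atom of $p$. One exists exactly when $p$ is contained in $q$ (Chandra & Merlin, 1977).

**SAT.** An instance is a sequence of $m$ clauses over $n$ variables, each a sequence of $k$ literals with repetitions allowed. Here $k=\lceil10\log_2n\rceil$, and $m$ is an integer within 1 of $2^kn\ln2$.

**Theorem 5.** *For every efficiently computable order on candidates, these problems have parity planters with the following parameters.*

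| Problem | Cost | Defect |
|---|---|---|
| MQ | 3 | $2^{-n}$ |
| Linear problems | 6 | $n^{-\Omega(\log\log n)}$ |
| CQC | 6 | $O(\log n/n)$ |
| SAT | 6 | $O(\log n/n)$ |

*With the stated parameters, MQ, CQC and SAT are NP-complete, and in each of them the fraction of negative instances tends to $1/e$.*

The first row is (1) and (2). The rest is proved in the Appendix. There, $\mathcal K$ consists of sets of logarithmically many unrelated candidates. A set can be stuck because it has the maximum size, or because another solution lies close to it. Both events are rare, and both can be oversampled by planting.

### 3.4 The Remaining Imperfections Are Necessary

Theorem 2 allows the noise rate to vary slightly, and it bounds instance probabilities only from below. We now show that removing either feature would have unexpected consequences.

A GapP function is a difference of two #P functions. Such functions are closed under polynomial-length sums and products (Fenner et al., 1994). The class $\mathrm{C_=P}$ consists of their zero sets. A language is in AWPP exactly when some GapP function, divided by $2^{\mathrm{poly}(|x|)}$, lies in $[2/3,1]$ on members and in $[0,1/3]$ on non-members (Fenner, 2003).

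**Theorem 6.** *Let $L$ be an NP-complete problem, such as MQ, whose instances of size $n$ are all bit strings of a given length. Let $\eta<1/2$ be a rational constant. Suppose a polynomial-time sampler using fair coins outputs $x$ with probability $P(x)>0$, and mislabels it with conditional probability $e(x)$.*

1. *If $e(x)=\eta$ for all $x$, then $\mathrm{NP}\subseteq\mathrm{C_=P}$.*
2. *If $e(x)\le\eta$ and $P(x)=U(x)$ for all $x$, then $\mathrm{coNP}\subseteq\mathrm{AM}$.*
3. *If $e(x)\le\eta$ and $U(x)/R\le P(x)\le R\,U(x)$ for all $x$, where $R$ is polynomial in $n$, then $\mathrm{NP}\subseteq\mathrm{AWPP}$.*

*Proof.* Let $P_y(x)$ be the probability of the output $(x,y)$. It is a #P function divided by a power of two.

For the first claim, $\eta P_1(x)-(1-\eta)P_0(x)$ equals 0 on positive instances and $(2\eta-1)P(x)\neq0$ on negative ones.

For the second, $P_0(x)\ge(1-\eta)U(x)$ on negative instances, while $P_0(x)\le\eta U(x)$ on positive ones. The protocol of Goldwasser & Sipser (1986) proves a lower bound on a #P function in AM, up to any constant factor greater than 1. It therefore places the complement of $L$ in AM.

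For the third, round $R$ up to a power of two, and let
$$v(x)=\frac12+\frac{P_1(x)-P_0(x)}{2R\,U(x)}\in[0,1],\qquad\gamma=\frac{1-2\eta}{2R^2}.$$
Then $v\ge1/2+\gamma$ on positive instances and $v\le1/2-\gamma$ on negative ones. For a suitable odd $t=O(\gamma^{-2})$, Hoeffding's inequality places
$$\sum_{i>t/2}\binom ti v^i(1-v)^{t-i}$$
in $[2/3,1]$ or $[0,1/3]$ accordingly. This expression is a GapP function divided by a power of two. ∎

The second conclusion collapses the polynomial hierarchy (Boppana et al., 1987). The first fails relative to an oracle (Torán, 1991). The third implies $\mathrm{P^{NP}}\subseteq\mathrm{PP}$, since AWPP is low for PP, and this also fails relative to an oracle (Beigel, 1994).

## 4. Related Work

The closest work is that of Sanchis (1990) and Yehuda et al. (2020), which concerns generators whose labels are always correct. Geisler et al. (2022) enlarge the reach of such generators using perturbations with known labels. Yu et al. (2026) characterize the sets that efficient generators can produce, leaving prescribed distributions aside. We know of no earlier dense sampler with nearly instance-independent noise for an NP-complete problem at its phase transition.

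Planting is known to favor instances with many solutions (Achlioptas & Coja-Oghlan, 2008). Several solutions have been planted at once in order to hide them better (Achlioptas et al., 2005; Ahmadi et al., 2026). Those generators produce positive instances, whereas we use multiple plantings to obtain information about negative ones. Our random models are not new. The SAT threshold for growing width is due to Frieze & Wormald (2005), and our CQC distribution is a variant of Model RB (Xu & Li, 2000).

The cancellation we use is inclusion–exclusion. Counting subsets of witnesses places languages with few witnesses in $\oplus\mathrm P$ and $\mathrm{C_=P}$ (Cai & Hemachandra, 1990; Köbler et al., 1992). Those arguments bound the number of witnesses of every instance, and they do not give samplers. Restricting inclusion–exclusion to a smaller family goes back to the broken circuits of Whitney (1932), which we use for linear problems. Naiman & Wynn (1997) develop such restrictions and apply them to importance sampling.

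Learning from positive and unlabeled data also recovers the negative class by subtraction (Denis, 1998; du Plessis et al., 2014). It assumes samples from the true distribution of positive instances, which planting does not provide. The alternating terms in Theorem 3 correct for this difference.

## 5. Discussion

For several NP-complete problems, an efficient generator can supply dense data with nearly uniform label noise, and signed data that gives the statistics of solver-labeled data. We close with the scope of these results.

**Does this contradict the impossibility of complete samplers?** No. That theorem concerns correct labels, and our density tends to zero with $\eta$. What fails is the inference that training and evaluation on the full problem space must therefore be infeasible.

**Will a model trained on this data solve the problem?** We make no such claim. If uniform instances are hard on average, no efficient model will succeed. Corollary 4 shows that, for statistical query learners with tolerance at least $6C\delta$, a shortage of solved instances is not the cause.

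**Does the method apply to every NP-complete problem?** Only in a weak sense. A many-one reduction from MQ preserves the noise guarantee, but density then holds relative to the image of the uniform distribution. Our proofs need a bounded expected number of solutions. They do not cover random 3-SAT at its threshold, or the two-relation distribution $\mu$ of Yehuda et al.

**Are the generators practical?** For MQ and linear problems, a sample typically costs a few small Gaussian eliminations. Our CQC and SAT parameters were chosen for short proofs and give very large instances. We have not run experiments.

**What remains open?** We do not know whether the density for MQ can stay constant as $\eta\to0$. It is also natural to ask whether planting clusters of solutions extends the method to constant-width SAT.

## Appendix

### Proof of Theorem 5

Throughout, $d=\lceil\log_2n\rceil$, so $2^d\le2n$ and $1/d!=n^{-\Omega(\log\log n)}$. We first give a common construction.

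Let $\mathcal K$ be as in Definition 3.2, with all sets of size at most $d$. Call $(T,\sigma)$ *blocked* if $|T|<d$ and $T$ is stuck for some $x$ with $\mathrm{opt}(x)=\sigma$. In that case $T\ne\emptyset$, $\sigma\notin T$ and $T\cup\{\sigma\}\notin\mathcal K$.

**Lemma 7.** *Suppose that in polynomial time we can count and uniformly sample $W$, recognize $\mathcal K$, compute $\pi$ on $\mathcal K$, and plant any set of at most $d+1$ candidates. Suppose also that:*

1. *$\pi(T)\le2|W|^{-|T|}$ for every $T\in\mathcal K$.*
2. *Some efficient procedure, given $T$, proposes $\sigma$ with probability at least $M\pi(T\cup\{\sigma\})/\pi(T)$ whenever $(T,\sigma)$ is blocked.*

*Then there is a parity planter with cost 6 and defect $\max(1/d!,\,2/M)$. If no pair is blocked, the defect is $1/d!$.*

*Proof.* Algorithm $A$ chooses $j\in\{0,\dots,d\}$ with probability $1/(3\cdot j!)$ and draws $j$ uniform candidates. It fails unless they are distinct and form a set $T\in\mathcal K$. It retains $T$ with probability $\pi(T)|W|^j/2$, and then plants it. Each $T$ is chosen and retained with probability $\pi(T)/6$, as required.

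Algorithm $B$ takes one of two branches with equal probability.

In the first branch it draws $d$ uniform candidates and plants them. Each stuck set $T$ of size $d$ contributes to $\Pr[B=x]$ the amount
$$\frac12\cdot\frac{d!}{|W|^{d}}\cdot\frac{U(x)}{\pi(T)}\ \ge\ \frac{d!\,U(x)}4 .$$

In the second branch it selects $T$ as $A$ does, proposes $\sigma$, and plants $T\cup\{\sigma\}$. Each smaller stuck set, with $\sigma=\mathrm{opt}(x)$, contributes at least
$$\frac12\cdot\frac{\pi(T)}6\cdot\frac{M\pi(T\cup\{\sigma\})}{\pi(T)}\cdot\frac{U(x)}{\pi(T\cup\{\sigma\})}=\frac{M\,U(x)}{12}.$$

Both amounts are at least $U(x)/(6\delta)$ for the stated $\delta$. ∎

**Linear problems.** Let $\mathcal K$ consist of the linearly independent sets $\{w_1<\dots<w_j\}\subseteq W$, with $j\le d$, such that each $w_i$ is the least element of $W\cap\mathrm{span}(w_i,\dots,w_j)$. This family is closed under removing the least element. It contains all singletons, because the only nonzero 0/1 multiple of $w$ is $w$.

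A vector in a $j$-dimensional subspace is determined by $j$ pivot coordinates. The subspace therefore has at most $2^j\le2n$ vectors with 0/1 entries, and we can list them. So $\mathcal K$ is efficiently recognizable. To plant $T$, draw each row of $H$ uniformly from the annihilator of $T$. For $T\in\mathcal K$ we have $\pi(T)=r^{-m|T|}\le|W|^{-|T|}$.

No pair is blocked. Indeed, let $T=\{w_1<\dots<w_j\}\in\mathcal K$ lie in $\mathrm{Sol}(H)$, with $1\le j<d$, and let $\sigma=\mathrm{opt}(H)\notin T$. Then $\sigma<w_1$, so $\sigma\notin\mathrm{span}(T)$. Every element of $W\cap\mathrm{span}(T\cup\{\sigma\})$ is a solution, so $\sigma$ is the least of them. Hence $T\cup\{\sigma\}\in\mathcal K$, and Lemma 7 gives defect $1/d!$.

**CQC.** Here $|W|=N^n=2^m$. Under $U$ the $m$ relations are independent. Each has a uniform argument triple $t$ in $q$, and a uniform set of triples in $p$. For a set $S$ of maps, let $S(t)$ be the set of images of $t$. Then
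$$\pi(S)=\big(\mathbb E_t\,2^{-|S(t)|}\big)^m .$$
To plant $S$, treat each relation separately. Choose $t$ with probability proportional to $2^{-|S(t)|}$, put the triples of $S(t)$ in $p$, and decide the other triples by fair coins.

Let $\mathcal K$ consist of the sets of at most $d$ maps, any two of which differ on every variable. For $T\in\mathcal K$ we have $\pi(T)=|W|^{-|T|}$.

Let $(T,\sigma)$ be blocked, with $T=\{\tau_1,\dots,\tau_j\}$. Suppose $\sigma$ agrees with $\tau_i$ on $s_i$ variables, and let $y_i=s_i/n$. Then every $s_i<n$, and some $s_i>0$. The events $\sigma(t)=\tau_i(t)$ are disjoint and have probabilities $y_i^3$. Therefore

$$\frac{\pi(T\cup\{\sigma\})}{\pi(T)}=2^{-m}\Big(1+\sum_iy_i^3\Big)^m\le N^{-n}\prod_i(1+y_i^3)^m.\tag{4}$$

Define $\psi(y)=y-\log_2(1+y^3)$, and let
$$g(s)=\binom nsN^{-s}\big(1+(s/n)^3\big)^m=\binom nsN^{-n\psi(s/n)},\qquad\gamma=\sum_{s=1}^{n-1}g(s).$$
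The function $\psi$ is concave on $[0,1]$, because $\psi''$ has the sign of $3y^4-6y$. It vanishes at 0 and 1, and $\psi(1/2)>1/4$. Hence $\psi(y)\ge\min(y,1-y)/2$. Writing $a=\min(s,n-s)$, we obtain $g(s)\le n^aN^{-a/2}\le n^{-a}$. Thus $\gamma\le4/n$, while $g(0)=1$.

The proposal picks a uniform index $i_0$. It draws $s_{i_0}\in\{1,\dots,n-1\}$ with probability $g(s_{i_0})/\gamma$, and each other $s_i\in\{0,\dots,n-1\}$ with probability $g(s_i)/(1+\gamma)$. For each $i$ it picks a uniform set of $s_i$ variables and copies $\tau_i$ there, failing if these sets overlap. It assigns the remaining variables uniformly.

The agreement sets of our $\sigma$ are disjoint, and $(1+\gamma)^d\le2$ for large $n$. So $\sigma$ is proposed with probability at least
$$\frac1{2d\gamma}\,N^{-(n-\sum_i s_i)}\prod_i\frac{g(s_i)}{\binom n{s_i}}=\frac{N^{-n}}{2d\gamma}\prod_i(1+y_i^3)^m .$$
By (4), Lemma 7 applies with $M=n/(8d)$.

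**SAT.** Let $\rho=2^{-k}\le n^{-10}$. Let $u(S)$ be the probability that some assignment in $S$ falsifies a uniform clause, so that $\pi(S)=(1-u(S))^m$.

All assignments in a nonempty set falsify the clause with probability $(a/2n)^k$, where $a$ is the number of variables on which they all agree. For $|S|\le d+1$, inclusion–exclusion thus computes $u(S)$ using at most $4n$ terms. The same formula gives the conditional probabilities needed to plant $S$ one literal at a time.

Since $\rho m=n\ln2+O(\rho)$, we have, uniformly for $0\le b\le d+1$,
$$(1-b\rho)^m=(1+o(1))\,2^{-bn}.\tag{5}$$
Two assignments at Hamming distance $t$ both falsify a clause with probability $\rho(1-t/n)^k$. For $t\ge n/8$ this is at most $\rho\,n^{-1.9}$.

Let $\mathcal K$ consist of the sets of at most $d$ assignments with pairwise distances at least $n/4$. For $T\in\mathcal K$ of size $j$, the Bonferroni inequalities give
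$$\rho\,(j-d^2n^{-1.9})\le u(T)\le\rho j.$$
By (5), $\pi(T)=(1+o(1))2^{-nj}$, which gives the first condition of Lemma 7.

Let $(T,\sigma)$ be blocked, and let $\tau\in T$ be nearest to $\sigma$, at distance $t$. Then $1\le t<n/4$. By the triangle inequality, every other member of $T$ is at distance at least $n/8$ from $\sigma$. Hence
$$u(T\cup\{\sigma\})\ge\rho\big(j+1-e^{-kt/n}-d^2n^{-1.9}\big).$$
By (5), for large $n$,
$$\frac{\pi(T\cup\{\sigma\})}{\pi(T)}\le2h(t),\qquad\text{where }h(t)=2^{-n(1-e^{-kt/n})}.$$

We claim that $\binom nth(t)\le n^{-2}$. If $kt/n\le3$, then $1-e^{-kt/n}\ge0.3kt/n$, so $h(t)\le n^{-3t}$, while $\binom nt\le n^t$. Otherwise $h(t)\le2^{-0.95n}$, while $\binom nt\le2^{0.82n}$ because $t<n/4$.

The proposal picks a uniform member of $T$, a uniform distance in $\{1,\dots,n\}$, and a uniform assignment at that distance. It returns $\sigma$ with probability at least
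$$\frac1{dn\binom nt}\ \ge\ \frac{n\,h(t)}d .$$
Lemma 7 therefore applies with $M=n/(2d)$.

**NP-completeness.** MQ was treated in Section 2, and membership in NP is clear for the other two problems. For SAT, a 3-CNF formula on $n$ variables has at most $(2n)^3\le m$ distinct clauses. Repeating literals and clauses puts it in the required format.

For CQC, take a 3-CNF formula with at most $n$ variables and at most $n$ clauses. Let two variables of $p$ represent the truth values. For clause $i$, apply $R_i$ in $q$ to the variables of the clause, and let $R_i$ in $p$ hold the triples of truth values that satisfy it. Give each remaining relation arbitrary arguments in $q$ and all triples in $p$. A solution exists exactly when the formula is satisfiable.

**Class balance.** By Lemma 1 and (3), the fraction of negative instances is within $C\delta$ of
$$\mathbb E_U[N_0-N_1]=\sum_{T\in\mathcal K}(-1)^{|T|}\pi(T).$$
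In MQ, CQC and SAT, the sets of size $j$ have total $\pi$-weight at most $2/j!$. For fixed $j$ this weight tends to $1/j!$, because $\pi(T)=(1+o(1))|W|^{-j}$ and $j$ uniform candidates form a $j$-element member of $\mathcal K$ with probability $1-o(1)$. By dominated convergence, the fraction tends to $\sum_j(-1)^j/j!=1/e$. ∎
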